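\documentclass[reprint,onecolumn,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{bm,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UI}{\bm{u}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\ETC}{\bar{\mathcal{T}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}

\begin{document}

\title{The Ultimate Expressive Capacity of Quantum Systems:\\
An Eigentask Sum Rule and an Entanglement Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A register of $L$ qubits has $4^L$ independent observables, a number often taken to measure its power as a feature generator for learning. We determine how much of this power survives a budget of $S$ measurement shots, optimizing the expressive capacity over all encodings and all measurements. The noise-to-signal eigenvalues of every $d$-dimensional system obey the sum rule $\sum_k(1+\beta_k^2)^{-1/2}\le d$. The largest capacity of $L$ qubits is about $2^L\sqrt S/2$ for $1\ll S\le4^L$. We find it exactly when $S-1$ is a square, and to relative error $1/(4S)$ otherwise. The usefulness of entanglement sets in sharply at $S=3^L$. Below this threshold, product states and single-qubit measurements asymptotically reach the limit. Above it, every system with separable states or a separable measurement falls exponentially short. We obtain the exact total correlation per qubit needed to reach the limit. For encodings that are maximally mixed on average, the optimal capacity grows as the square root of the correlation until this value is reached.
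\end{abstract}

\maketitle

\section{Introduction}

In quantum reservoir computing and related learning schemes, an input is written into a quantum state, the state is measured many times, and a linear combination of the outcome frequencies is fitted to a target function. The usual motivation is a count of dimensions. A distribution over $L$ bits supplies $2^L$ linearly independent features, whereas a state of $L$ qubits supplies $4^L$~\cite{Fujii,MartinezPena}. Without noise, the number of independent features is the information processing capacity of the system~\cite{Dambre}.

With a finite number $S$ of shots, many of these features cannot be resolved. Hu \emph{et al.}~\cite{Hu,HuPRX} made this precise through the expressive capacity (EC). They showed that the EC of a given system is fixed by the noise-to-signal ratios of a set of orthogonal functions, its eigentasks. They also found, in experiments and simulations, that the EC rises with the correlations among the qubits, and stressed that this trend had no derivation. Later work has examined limits due to bounded driving~\cite{Polloreno} and to scrambling~\cite{Xiong}, bounded the capacity of a given reservoir through the geometry of its states and observables~\cite{Kim,Li}, and studied its growth numerically~\cite{Freiheit}. Two questions remain. What is the largest EC that quantum mechanics allows for given $L$ and $S$? And how much entanglement does it take to reach it?

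In this article we answer both. The ceiling on the EC in Refs.~\cite{Hu,HuPRX} is the number of independent features, at most $4^L$. The standard limit on decoding messages from $L$ qubits~\cite{Nayak} gives a second ceiling, $2^LS$. We show that the true maximum is close to $2^L\sqrt S/2$, so that resolving a fixed fraction of the $4^L$ features takes of order $4^L$ shots. Like Holevo's bound on communication~\cite{Holevo}, this limit holds for every encoding, input distribution and measurement. We then show that entanglement is unnecessary for reaching it below $S=3^L$, and determine how much is necessary above.

Our starting point is a bound on a trace norm. The closest earlier result we know is the dimension witness of de Vicente~\cite{deVicente}, which bounds the trace norm of a table of outcome probabilities. When translated to eigentasks, it weakens as the number of outcomes grows, while ours does not. Bounding a trace norm by two Hilbert--Schmidt norms is familiar from the realignment criterion~\cite{ChenWu}. We combine this idea with the standard exchange of states and measurements through the average state~\cite{Hausladen,Hall}. Entanglement enters through the Pauli weight distribution~\cite{ShorLaflamme,Rains}, whose mean is known to move from $L/2$ towards $3L/4$ as qubits become entangled~\cite{Miller,MillerExp}. Our optimal systems use mutually unbiased bases~\cite{Bandyopadhyay} and the random Pauli and Bell bases of classical shadows~\cite{Huang,Ippoliti}.

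\section{Theoretical Analysis}

\subsection{Sampling Noise and Eigentasks}

We work in the setting of Ref.~\cite{Hu}; the notation is collected in Appendix~\ref{app:table}. A \emph{system} consists of an input distribution $p(\UI)$, an encoding $\UI\mapsto\rho(\UI)$ into density matrices of dimension $d\ge2$, and a positive operator-valued measure (POVM) $\{M_k\}$ with any finite number $K$ of outcomes. Device noise may be absorbed into $\rho$. A random choice among measurement settings counts as one POVM. The input may be a number, a vector or the history of a time series, provided that the shots are independent given $\UI$.

Outcome $k$ has probability $x_k(\UI)=\Tr[M_k\rho(\UI)]$, and $\bar X_k(\UI)$ denotes its frequency in $S$ shots. For a real target with $\E[f^2]=1$, and for a complete orthonormal set $\{f_i\}$ in $L^2(p)$, the function capacity and the EC are
\begin{equation}
C[f]=1-\min_{\bm W}\E\big[(f-\bm W^T\bar{\bm X})^2\big],\qquad C_T=\sum_iC[f_i].
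\end{equation}
The expectation runs over both inputs and shots. Put $q_k=\E[x_k]$ and discard outcomes with $q_k=0$. Let $\G=\E[\bm x\bm x^T]$ and $\D=\operatorname{diag}(q_k)$, and let $1=\alpha_0\ge\alpha_1\ge\dots\ge0$ be the eigenvalues of $\D^{-1}\G$. The noise-to-signal eigenvalues $\beta_k^2\in[0,\infty]$ are given by $\alpha_k=1/(1+\beta_k^2)$, and~\cite{Hu}
\begin{equation}
C_T=\sum_k\frac1{1+\beta_k^2/S}=\sum_k\frac{S\alpha_k}{1+(S-1)\alpha_k}.\label{eq:EC}
\end{equation}
At most $d^2$ of the $\alpha_k$ are nonzero. If the states all commute, or the POVM elements do, at most $d$ are nonzero. The classical limit is therefore $C_T\le d$.

We write $\rb=\E[\rho(\UI)]$, and call a system \emph{balanced} if $\rb=I/d$. Balance is assumed only where stated. All our constructions can be realized for any input distribution without atoms, such as $\mathrm{Unif}[-1,1]$.

\subsection{A Sum Rule for Eigentasks}

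A quantum system can have more than $d$ eigentasks only by making them noisier. The exchange rate is fixed by the following inequality, proven in Appendix~\ref{app:factor}.

\begin{theorem}\label{thm:sum}
Every $d$-dimensional system satisfies
\begin{equation}
\sum_k\frac1{\sqrt{1+\beta_k^2}}\le d.\label{eq:sum}
\end{equation}
Equality holds for every balanced encoding of finitely many inputs into pure states, when it is read out by the POVM $M_{\UI}=d\,p(\UI)\rho(\UI)$.
\end{theorem}

The square root is essential. The decoding bound $\sum_k\sup_{\UI}x_k(\UI)\le d$~\cite{Nayak} gives only $\sum_k\alpha_k\le d$. For equiprobable inputs and outcomes, the witness of Ref.~\cite{deVicente} gives $\sum_k\sqrt{\alpha_k}\le\sqrt{dK}$.

Since $\beta_0=0$ and the spectrum is ordered, Eq.~\eqref{eq:sum} implies
\begin{equation}
\beta_k^2\ge\Big(\frac k{d-1}\Big)^2-1.
\end{equation}
Beyond the classical count $d$, the noise must therefore grow at least quadratically with the eigentask index. At most $1+(d-1)\sqrt{S+1}$ eigentasks can meet the resolvability criterion $\beta_k^2<S$.

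\subsection{Maximal Expressive Capacity}

For $S=1$, Eqs.~\eqref{eq:EC} and \eqref{eq:sum} give the classical limit $C_T\le d$. For larger $S$, the most economical use of the sum rule is to make the noise of each nonconstant eigentask about equal to its signal. This optimum can be realized.

\begin{theorem}\label{thm:max}
For $S\ge2$, every $d$-dimensional system has $C_T\le C_\star$, where
\begin{equation}
C_\star=\begin{cases}
1+\dfrac{(d-1)S}{2\sqrt{S-1}},&S-1\le(d+1)^2,\\[3mm]
1+\dfrac{(d^2-1)S}{S+d^2+2d},&S-1\ge(d+1)^2.
\end{cases}\label{eq:Cstar}
\end{equation}
For $d=2^L$, the value $C_\star$ is attained whenever $S-1$ is a perfect square or exceeds $(d+1)^2$. For every other $S\ge2$, some system has $C_T\ge(1-\frac1{4S})C_\star$.
\end{theorem}

The optimal system, constructed in Appendix~\ref{app:stab}, uses $m\approx\min\{\sqrt{S-1},d+1\}$ mutually unbiased bases. It divides the inputs into $md$ equally likely cells, assigns one basis vector to each cell, and measures in one of the $m$ bases at random.

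Thus qubits have no advantage over bits with one or two shots. With four shots they do, since two unbiased bases give $C_T=1+\frac87(d-1)$. For $1\ll S\le4^L$ the advantage is a factor $\sqrt S/2$, which is what $\frac12\log_2S-1$ extra classical bits would provide. Twenty qubits sampled $10^4$ times have about $10^{12}$ observables, but a capacity below $5.3\times10^7$.

Encodings that are maximally random lie far below this limit. For a state 2-design and \emph{any} POVM, $q_k=\Tr M_k/d$ and $G_{kk}\le2(\Tr M_k)^2/[d(d+1)]$. Hence $\sum_k\alpha_k=\sum_kG_{kk}/q_k<2$, and $C_T<1+S$ at every system size.

Experiments often divide their shots among settings by a fixed schedule. This does not change the leading behavior. In Appendix~\ref{app:schedule} we allow each of the $S$ shots its own predetermined POVM and its own readout weights, and prove that
\begin{equation}
C_T\le d\,\big(1+\sqrt S/2\big).\label{eq:schedule}
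\end{equation}

\section{Results on Quantum Correlations}

From now on $d=2^L$. A positive operator is \emph{separable} if it is a nonnegative combination of projectors onto products of $L$ single-qubit states. A POVM is separable if all its elements are. This includes every measurement made of single-qubit operations and classical communication within a shot. Entropies are in bits, $h$ is the binary entropy, and
\begin{equation}
R(w)=h(w)+w\log_23 .
\end{equation}
There are about $2^{LR(w)}$ Pauli strings acting nontrivially on $wL$ qubits. The function $R$ increases strictly from $R(\frac12)=1+\frac12\log_23$ to $R(\frac34)=2$.

\subsection{Expressive Capacity of Unentangled Systems}

Large sets of mutually unbiased bases contain entangled states, but exact unbiasedness is more than we need. To reach $C_\star$, an encoding must spread its states over about $2^L\sqrt S$ directions in operator space. A product state has nearly all its Pauli weight on strings of length close to $L/2$, and these span about $2^L3^{L/2}$ directions. The two counts meet at $S=3^L$. In Appendix~\ref{app:proofs} we show that this is a sharp threshold.

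\begin{theorem}\label{thm:threshold}
Let $2\le S\le4^L$, $\Delta=|\log_3S-L|$ and $\varepsilon=e^{-\Delta^2/(18L)}$.

(a) If $S\le3^L$, some system that uses only pure product states and single-qubit Pauli measurements has
\begin{equation}
C_T\ge\Big(1-3\varepsilon-\frac1{4S}\Big)C_\star.
\end{equation}

(b) If $S\ge3^L$, every system whose states are separable, and every system whose POVM is separable, has
\begin{equation}
C_T\le5\varepsilon\,C_\star.
\end{equation}

(c) Let $S=\lfloor2^{\kappa L}\rfloor$ with $\kappa\in[\log_23,2]$ fixed. Among balanced systems whose states and POVM are both separable, the supremum of $C_T$ is $2^{LR(\kappa/\log_29)+o(L)}$.
\end{theorem}

As $\log_3S$ crosses a window of width $O(\sqrt L)$ around $L$, the fraction of $C_\star$ available without entanglement drops from one to zero. For $S=3^{(1+\delta)L}\le4^L$ with fixed $\delta>0$, it is exponentially small in $L$. The rate is modest: at $S=4^L$ unentangled systems still reach about $2^{1.95L}$, against $C_\star\approx2^{2L-1}$. By part (b), a capacity above $5\varepsilon C_\star$ certifies entanglement in both the states and the measurement of an $L$-qubit device.

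\subsection{A Law Relating Correlation and Capacity}

To ask how much entanglement is needed, we use the total correlation
\begin{equation}
\TC(\rho)=\sum_{l=1}^L\mathrm H(\rho_l)-\mathrm H(\rho),
\end{equation}
where $\mathrm H$ is the von Neumann entropy and $\rho_l$ is the state of qubit $l$. Reference~\cite{Hu} averages this quantity over states that have already been measured in the computational basis. With that measurement no correlation is needed, because encoding into bit strings attains the maximum $2^L$. We therefore allow all POVMs and evaluate $\TC$ before the measurement. The expected total correlations of the encoding and of the measurement are
\begin{equation}
\ETC_{\rm E}=\frac1d\,\E\big[\ell(\UI)\,\TC(\rho(\UI))\big],\qquad
\ETC_{\rm M}=\frac1d\sum_k\omega_k\,\TC(M_k/\omega_k).
\end{equation}
Here $\omega_k=\Tr M_k$ and $\ell(\UI)=\Tr[\rb^{-1}\rho(\UI)]$, with the inverse taken on the support of $\rb$. For a balanced system $\ell=d$, and $\ETC_{\rm E}$ is the ordinary input average. In general $\E[\ell]\le d$, so $\ETC_{\rm E}\le\sup_{\UI}\TC(\rho(\UI))$.

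For $\log_23<\kappa<2$, define the critical correlation per qubit $c_\star\in(0,1)$ by
\begin{equation}
R\Big(\frac{2+c_\star}4\Big)=1+\frac\kappa2.\label{eq:cstar}
\end{equation}
It rises from $0$ at $S=3^L$ to $1$ at $S=4^L$, where $S=2^{\kappa L}$.

\begin{theorem}\label{thm:law}
Fix $\kappa\in(\log_23,2)$ and $c_{\rm E},c_{\rm M}\ge0$, and let $S=\lfloor2^{\kappa L}\rfloor$. Among balanced systems with $\ETC_{\rm E}\le c_{\rm E}L$ and $\ETC_{\rm M}\le c_{\rm M}L$,
\begin{equation}
\lim_{L\to\infty}\frac{\sup C_T}{C_\star}
=\Big[\min\Big(1,\frac{c_{\rm E}}{c_\star}\Big)\min\Big(1,\frac{c_{\rm M}}{c_\star}\Big)\Big]^{1/2}.\label{eq:law}
\end{equation}
Without the balance condition, the limit superior is at most the same bracket raised to the power $1/4$. In either class, $C_\star$ is asymptotically attainable if and only if $c_{\rm E}\ge c_\star$ and $c_{\rm M}\ge c_\star$.
\end{theorem}

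The systems that realize Eq.~\eqref{eq:law} use only single-qubit states and Bell pairs, with a pairing that varies from one basis to the next (Appendix~\ref{app:proofs}). One layer of two-qubit gates therefore suffices, given all-to-all connectivity. Conversely, a unitary circuit on $|0\rangle^{\otimes L}$ with $b$ two-qubit gates produces $\TC\le2b$. Reaching the ultimate capacity thus takes $(c_\star/2+o(1))L$ two-qubit gates in the encoding, and this many are enough.

\section{Discussion}

We have found the largest expressive capacity of a finitely sampled qubit register, together with the entanglement it requires. Two resources act in turn. Up to $3^L$ shots, the gain of $\sqrt S/2$ over classical bits needs only incompatible single-qubit bases. Beyond that point product states run out of directions in operator space, and the same gain needs extensive entanglement. The principle proposed in Ref.~\cite{Hu}, that correlations enhance capacity, therefore holds for optimal systems in the exact form of Eq.~\eqref{eq:law}, but only at exponentially large shot numbers.

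These statements concern a linear readout of independently measured shots, and they place no smoothness or drive-strength constraint on the encoding. Within a fixed circuit family, such as those of Ref.~\cite{Hu}, correlations may help at much smaller $S$. The capacity limit, the threshold $3^L$ and the critical value $c_\star$ hold for all systems. The exact exponent in Theorem~\ref{thm:threshold}(c) and the square-root curve below $c_\star$ are proven only for balanced systems, and we do not know whether unbalanced ones can improve on them.

\appendix

\section{Table of Symbols}\label{app:table}

\begin{center}
\begin{tabular}{ll}
\hline\hline
$L$, $d$, $K$ & Number of qubits, Hilbert space dimension, number of outcomes\\
$S$, $\nu$ & Number of shots, and $\nu=\sqrt{S-1}$\\
$\rb$, $\ell(\UI)$ & Average state, and $\Tr[\rb^{-1}\rho(\UI)]$\\
$q_k$, $\omega_k$ & $\Tr[M_k\rb]$ and $\Tr M_k$\\
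$\alpha_k$, $\sigma_k$ & $1/(1+\beta_k^2)$ and its square root\\
$g(\sigma)$ & Capacity of one eigentask, $S\sigma^2/(1+\nu^2\sigma^2)$\\
$C_T$, $C_\star$ & Expressive capacity, and its limit in Eq.~\eqref{eq:Cstar}\\
$\mathbb H$, $\|\cdot\|_2$ & Real space of Hermitian $d\times d$ matrices; Hilbert--Schmidt norm\\
$\TC$, $c_\star$ & Total correlation, and its critical value per qubit\\
\hline\hline
\end{tabular}
\end{center}

\section{Factorization of the eigenproblem}\label{app:factor}

For completeness we recall why Eq.~\eqref{eq:EC} holds. Multinomial statistics give $\E[\bar{\bm X}\bar{\bm X}^T]=(1-\frac1S)\G+\frac1S\D\equiv\widetilde\G$, which is invertible. Least squares gives $C[f]=\E[f\bm x]^T\widetilde\G^{-1}\E[f\bm x]$, and Parseval's identity gives $C_T=\Tr[\widetilde\G^{-1}\G]=\sum_kg(\sigma_k)$. The matrix $\D^{-1}\G$ is stochastic and similar to a positive semidefinite matrix. Its eigenvalues thus lie in $[0,1]$, with $\alpha_0=1$.

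We use two classical facts, due to Weyl and Horn~\cite{Bhatia}. All sequences are in nonincreasing order, and $s_k$ denotes singular values, padded with zeros.
\begin{itemize}
\item[(W1)] If a square matrix is a product of finite-rank operators $X_1,\dots,X_r$, the moduli of its eigenvalues satisfy $\prod_{k<n}|\lambda_k|\le\prod_{k<n}\prod_is_k(X_i)$ for every $n$.
\item[(W2)] Let two finite nonnegative sequences satisfy $\prod_{k<n}y_k\le\prod_{k<n}z_k$ for every $n$. Then $\sum_kF(y_k)\le\sum_kF(z_k)$ for every continuous nondecreasing $F$ on $[0,\infty)$ such that $F(e^t)$ is convex in $t$.
\end{itemize}

\subsection{Proof of the sum rule}

Almost surely $\rho(\UI)$ is supported within the support of $\rb$. Hence $1\le\ell\le\|\rb^{-1}\|$ and $\E[\ell]=\operatorname{rank}\rb\le d$. Also $\sum_k\omega_k\le d$. Besides $\rho(\UI)$, consider the density matrices
\begin{equation}
\rho'(\UI)=\frac{\rb^{-1/2}\rho(\UI)\rb^{-1/2}}{\ell(\UI)},\qquad
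\mu_k=\frac{M_k}{\omega_k},\qquad
\mu_k'=\frac{\rb^{1/2}M_k\rb^{1/2}}{q_k}.
\end{equation}
Define $\A,\A':L^2(p)\to\mathbb H$ and $\B,\B':\mathbb R^K\to\mathbb H$ by
\begin{equation}
\A f=\E[f\sqrt\ell\,\rho],\qquad \A'f=\E[f\sqrt\ell\,\rho'],\qquad
\B\bm e_k=\sqrt{\omega_k}\,\mu_k,\qquad \B'\bm e_k=\sqrt{\omega_k}\,\mu'_k .
\end{equation}
Let $a_k,a_k',b_k,b_k'$ be their squared singular values. Density matrices have Hilbert--Schmidt norm at most one, so $\sum_ka_k=\E[\ell\|\rho\|_2^2]\le d$ and $\sum_kb_k=\sum_k\omega_k\|\mu_k\|_2^2\le d$. The same holds for the primed sequences.

From $\Tr[\rho\mu_k]=x_k/\omega_k$ and $\Tr[\rho'\mu_j']=x_j/(\ell q_j)$ we obtain
\begin{equation}
\A^\dagger\B\bm e_k=\sqrt{\frac{\ell}{\omega_k}}\,x_k,\qquad
\A'^\dagger\B'\bm e_j=\sqrt{\frac{\omega_j}{\ell}}\,\frac{x_j}{q_j},\qquad
(\B'^\dagger\A'\A^\dagger\B)_{jk}=\sqrt{\frac{\omega_j}{\omega_k}}\,\frac{G_{jk}}{q_j}.
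\end{equation}
Thus $\B'^\dagger\A'\A^\dagger\B$ is similar to $\D^{-1}\G$ and has eigenvalues $\alpha_k=\sigma_k^2$. By (W1),
\begin{equation}
\prod_{k<n}\sigma_k\le\prod_{k<n}z_k\quad\text{for all }n,\qquad z_k=(a_ka_k'b_kb_k')^{1/4}.\label{eq:major}
\end{equation}
H\"older's inequality gives $\sum_kz_k\le d$. Applying (W2) with $F(y)=y$ proves Eq.~\eqref{eq:sum}.

For a balanced system $\A'=\A$ and $\B'=\B$. The nonzero $\alpha_k$ are then the nonzero eigenvalues of $(\A\A^\dagger)(\B\B^\dagger)$, where
\begin{equation}
\A\A^\dagger X=d\,\E\big[\rho\Tr(\rho X)\big],\qquad
\B\B^\dagger X=\sum_k\omega_k\mu_k\Tr(\mu_kX).\label{eq:balanced}
\end{equation}
If $M_{\UI}=d\,p(\UI)\rho(\UI)$, these two maps coincide, so $\sigma_k=a_k$. For pure states $\sum_ka_k=d$. This completes the proof of Theorem~\ref{thm:sum}.

\subsection{Upper bound on the capacity}

Let $S\ge2$. The line $S\sigma/(2\nu)$ lies above $g(\sigma)$ and is tangent to it at $\sigma=1/\nu$. Moreover, $g$ is increasing, and it is concave for $\sigma\ge1/(\sqrt3\nu)$. Let $\hat g$ follow the line up to $1/\nu$ and follow $g$ afterwards. Then $\hat g$ is concave and increasing, and $\hat g\ge g$.

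Apart from $\sigma_0=1$, there are at most $d^2-1$ nonzero $\sigma_k$, and their sum is at most $d-1$. Jensen's inequality gives
\begin{equation}
C_T\le1+(d^2-1)\,\hat g\Big(\frac1{d+1}\Big)=C_\star .
\end{equation}

\subsection{Systems close to a small operator subspace}

The next lemma underlies all our results on the need for entanglement. Let $\phi(y)=y$ for $0\le y\le1$ and $\phi(y)=1+\ln y$ for $y\ge1$. The maximum of $\phi(y)/\sqrt y$ is $2/\sqrt e$, so
\begin{equation}
\xi\,\phi(1/\xi)\le1.22\sqrt\xi\qquad(\xi>0).\label{eq:phi}
\end{equation}

\begin{lemma}\label{lem:subspace}
Let $S\ge2$, and let $\Pi$ project onto the orthogonal complement of a subspace of $\mathbb H$ of dimension $n\ge1$. Put
\[
\tau_{\rm E}=\frac1d\E\big[\ell\,\|\Pi\rho\|_2^2\big]\le1,\qquad
\tau_{\rm M}=\frac1d\sum_k\omega_k\|\Pi\mu_k\|_2^2\le1,\qquad \xi=\frac n{d\nu}.
\]
Then
\begin{equation}
C_T\le\frac{dS}{2\nu}\Big[(\tau_{\rm E}\tau_{\rm M})^\gamma+\xi\,\phi(1/\xi)\Big],\label{eq:subspace}
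\end{equation}
with $\gamma=1/4$ for every system and $\gamma=1/2$ for balanced systems.
\end{lemma}

\begin{proof}
We have $2y^2/(1+y^2)\le y$ for $y\ge0$. For $y\ge1$ we also have $2y^2/(1+y^2)=1+\tanh\ln y\le1+\ln y$. Hence $g(\sigma)\le\frac S{2\nu^2}\phi(\nu\sigma)$. The function $\phi(e^t)$ is convex and increasing, so Eq.~\eqref{eq:major} and (W2) give
\[
C_T\le\frac S{2\nu^2}\sum_k\phi(\nu z_k).
\]
Since $\phi$ is concave and $\sum_kz_k\le d$, the first $n$ terms of the sum contribute at most $n\phi(d\nu/n)=d\nu\,\xi\phi(1/\xi)$.

The remaining terms contribute at most $\nu\sum_{k\ge n}z_k$. The map $(1-\Pi)\A$ has rank at most $n$. The Eckart--Young theorem on best low-rank approximation therefore gives $\sum_{k\ge n}a_k\le\|\Pi\A\|_2^2=d\tau_{\rm E}$. Likewise $\sum_{k\ge n}b_k\le d\tau_{\rm M}$. The primed tails are at most $d$ in general, and equal the unprimed tails for a balanced system. H\"older's inequality now gives $\sum_{k\ge n}z_k\le d(\tau_{\rm E}\tau_{\rm M})^\gamma$.
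\end{proof}

\section{Systems built from stabilizer bases}\label{app:stab}

The Pauli strings $P\in\{I,X,Y,Z\}^{\otimes L}$ form an orthogonal basis of $\mathbb H$. A \emph{class} $\mathcal G$ is a maximal set of commuting strings. It has $d$ elements, including the identity, and they span the matrices that are diagonal in its joint eigenbasis.

Take classes $\mathcal G_1,\mathcal G_2,\dots$ and two probability vectors $(p_i)$ and $(p_i')$. The encoding uses each vector of the $i$th eigenbasis on a set of inputs of probability $p_i/d$. The POVM measures in the $i$th eigenbasis with probability $p_i'$, and records both $i$ and the result. This system is balanced. The two maps in Eq.~\eqref{eq:balanced} are averages of the orthogonal projectors onto $\operatorname{span}\mathcal G_i$, with weights $p_i$ and $p'_i$ respectively. Both are diagonal in the Pauli basis, so up to zeros the spectrum is
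\begin{equation}
\alpha_P=\Big(\sum_{i:\,P\in\mathcal G_i}p_i\Big)\Big(\sum_{i:\,P\in\mathcal G_i}p_i'\Big).\label{eq:stab}
\end{equation}

\subsection{Attaining the limit}

The non-identity strings can be partitioned among $d+1$ classes~\cite{Bandyopadhyay}; their eigenbases are mutually unbiased. Use $m\le d+1$ of these classes, with $p_i=p_i'=1/m$. Equation~\eqref{eq:stab} gives $\sigma=1$ once and $\sigma=1/m$ with multiplicity $m(d-1)$. The capacity is
\begin{equation}
C^{(m)}=1+m(d-1)g(1/m)=1+\frac{(d-1)mS}{m^2+\nu^2}.
\end{equation}
If $\nu\ge d+1$, the choice $m=d+1$ gives $C_\star$. Otherwise let $m$ be the integer nearest to $\nu$. Since $m^2+\nu^2\ge S$,
\begin{equation}
\frac{C^{(m)}}{C_\star}\ge\frac{2m\nu}{m^2+\nu^2}=1-\frac{(m-\nu)^2}{m^2+\nu^2}\ge1-\frac1{4S},\label{eq:round}
\end{equation}
and $C^{(m)}=C_\star$ when $\nu$ is an integer. This completes the proof of Theorem~\ref{thm:max}.

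\subsection{Random classes with few Bell pairs}

For an integer $0\le b\le L/2$, draw a class as follows. Choose $b$ disjoint pairs of qubits uniformly at random. On each pair take
\[
\{I\otimes I,\ X\otimes\zeta(X),\ Y\otimes\zeta(Y),\ Z\otimes\zeta(Z)\},
\]
with an independent uniform permutation $\zeta$ of $\{X,Y,Z\}$. On each remaining qubit take $\{I,Q\}$, with an independent uniform $Q\in\{X,Y,Z\}$. Let $\mathcal G$ be the tensor product of these sets. Each of its eigenvectors consists of $b$ maximally entangled pairs and $L-2b$ pure qubits, so it has $\TC=2b$.

Put $\pi_P=\Pr[P\in\mathcal G]$. Then $\pi_P/d$ is the distribution of a uniform element of the random class. Under this distribution, the weight $|P|$, that is, the number of non-identity factors, is a sum of independent variables:
\begin{equation}
|P|\sim2\,\mathrm{Bin}(b,\tfrac34)+\mathrm{Bin}(L-2b,\tfrac12).\label{eq:weight}
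\end{equation}
The construction is invariant under permuting the qubits and under relabelling $X,Y,Z$ on any one qubit. Hence $\pi_P$ depends only on $j=|P|$. As $\sum_P\pi_P=d$,
\begin{equation}
\pi_P\le\frac d{\binom Lj3^j}\le(L+1)\,2^{L[1-R(j/L)]}.\label{eq:pi}
\end{equation}
For $b=0$ we have exactly $\pi_P=3^{-j}$.

Among $m$ independent classes, $P$ appears with probability $1-(1-\pi_P)^m\ge m\pi_P/(1+m\pi_P)$. Summing over $P$, we find that some choice of the $m$ classes has a union of size
\begin{equation}
N\ge md\;\E_{P\sim\pi/d}\Big[\frac1{1+m\pi_P}\Big].\label{eq:union}
\end{equation}

\section{Pauli weight and total correlation}\label{app:weight}

Let $\Pi_{>r}$ project onto the span of the strings of weight greater than $r$. We use the standard estimates
\begin{equation}
\sum_{j\le wL}\binom Lj3^j\le2^{LR(w)},\qquad
\Pr[\mathrm{Bin}(L,\tfrac12)\ge wL]\le2^{L[h(w)-1]}\qquad(\tfrac12\le w\le\tfrac34),\label{eq:counts}
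\end{equation}
and Hoeffding's bound $e^{-2t^2/L}$ for a one-sided deviation $t$ of $\mathrm{Bin}(L,\frac12)$ from its mean.

\begin{lemma}\label{lem:weight}
(a) A separable state has $\|\Pi_{>r}\rho\|_2^2\le\Pr[\mathrm{Bin}(L,\frac12)>r]$.

(b) For every state and every $0<y\le L$,
\begin{equation}
\|\Pi_{>L/2+y/4}\,\rho\|_2^2\le\frac{\TC(\rho)+5\sqrt L}y .
\end{equation}
\end{lemma}

\begin{proof}
For pure $\rho$, the numbers $(\Tr P\rho)^2/d$ form a probability distribution on strings. If $j$ is the weight of a string drawn from it, then $\|\Pi_{>r}\rho\|_2^2=\Pr[j>r]$. For a product state each factor is independently the identity with probability $\frac12$. Part (a) follows by convexity of the squared norm.

For (b), first let $\rho$ be pure. Expanding the reduced state on a set $J$ of qubits in Pauli strings gives
\begin{equation}
\Pr[\operatorname{supp}P\subseteq J]=2^{|J|-L}\Tr\rho_J^2.\label{eq:support}
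\end{equation}
Taking $J$ to omit only qubit $l$ shows that the $l$th factor is the identity with probability $\frac12\Tr\rho_l^2$. The inequality $h(t)\ge4t(1-t)$ gives $\mathrm H(\rho_l)\ge2(1-\Tr\rho_l^2)$. Therefore
\begin{equation}
\E[j-L/2]=\frac12\sum_l(1-\Tr\rho_l^2)\le\frac{\TC(\rho)}4.\label{eq:mean}
\end{equation}

Next we bound the lower tail of $j$. Put each qubit in $J$ independently with probability $e^{-\theta}$. Averaging Eq.~\eqref{eq:support} gives $\E[e^{-\theta j}]\le[(1+e^{-\theta})/2]^L$. Hence
\[
\E[e^{\theta(L/2-j)}]\le\cosh^L(\theta/2)\le e^{L\theta^2/8}.
\]
Write $t_+=\max(t,0)\le e^{\theta t-1}/\theta$ and take $\theta=2/\sqrt L$. This yields $\E(L/2-j)_+\le\sqrt L/3$. Adding Eq.~\eqref{eq:mean} bounds $\E(j-L/2)_+$, and Markov's inequality gives
\begin{equation}
\Pr[j>L/2+y/4]\le\frac{\TC(\rho)+\frac43\sqrt L}y.\label{eq:pure}
\end{equation}

For mixed $\rho$, write $\rho=\sum_{i=1}^{L-1}\lambda_i\psi_i+\lambda_0\rho_0$. Here the $\psi_i$ project onto its $L-1$ leading eigenvectors, and $\rho_0$ is the normalized remainder, omitted if $\lambda_0=0$. Then $\lambda_0\|\rho_0\|_2^2\le\|\lambda_0\rho_0\|_\infty\le1/L$. The entropy of a mixture of at most $L$ states lies between their average entropy and that average plus $\log_2L$. Together with $\TC(\rho_0)\ge0$, this gives $\sum_{i\ge1}\lambda_i\TC(\psi_i)\le\TC(\rho)+\log_2L$. By convexity and Eq.~\eqref{eq:pure},
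\[
\|\Pi_{>L/2+y/4}\,\rho\|_2^2\le\frac{\TC(\rho)+\log_2L+\frac43\sqrt L}y+\frac1L .
\]
The claim follows from $\log_2L\le2\sqrt L$ and $1/L\le\sqrt L/y$.
\end{proof}

\section{The threshold and the correlation law}\label{app:proofs}

Throughout this appendix $S\le d^2$, so the first line of Eq.~\eqref{eq:Cstar} applies. The prefactor $dS/(2\nu)$ in Lemma~\ref{lem:subspace} is then at most $\frac d{d-1}C_\star\le2C_\star$.

\subsection{Proof of Theorem \ref{thm:threshold}}

\emph{Part (a).} Here $S=3^{L-\Delta}$, and we may assume $3\varepsilon<1$. Use the random classes with $b=0$, and let $m$ be the integer nearest to $\nu$, so that $m\le\frac32\sqrt S$. By Eq.~\eqref{eq:weight} and Hoeffding's bound, $|P|\ge L/2-\Delta/6$ except with probability $\varepsilon$. On this event $m\pi_P\le\frac32\,3^{-\Delta/3}\le\frac32\varepsilon$, because $\Delta\le L$. Equation~\eqref{eq:union} gives $N\ge md(1-3\varepsilon)$.

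Take $p_i=p_i'=1/m$. By Eq.~\eqref{eq:stab}, the identity has $\sigma=1$ and every other string in the union has $\sigma\ge1/m$. Since $g(1/m)\le1$,
\[
C_T\ge1+(N-1)g(1/m)\ge(1-3\varepsilon)\big[1+(md-1)g(1/m)\big]\ge(1-3\varepsilon)C^{(m)}.
\]
Equation~\eqref{eq:round} finishes the proof.

\emph{Part (b).} Here $S=3^{L+\Delta}$ with $\Delta\le L$. Apply Lemma~\ref{lem:subspace} with $\Pi=\Pi_{>L/2+\Delta/3}$. By Lemma~\ref{lem:weight}(a) and Hoeffding's bound, one of $\tau_{\rm E}$ and $\tau_{\rm M}$ is at most $e^{-2\Delta^2/(9L)}=\varepsilon^4$.

The subspace has dimension $n\le d\,3^{L/2+\Delta/3}$, and $\nu\ge\sqrt{S/2}$. Thus $\xi\le\sqrt2\,3^{-\Delta/6}$, and Eq.~\eqref{eq:phi} gives $\xi\phi(1/\xi)\le\frac32\,3^{-\Delta/12}\le\frac32\varepsilon$. Altogether $C_T\le2C_\star(\varepsilon+\frac32\varepsilon)=5\varepsilon C_\star$.

\emph{Part (c).} Let $w=\kappa/\log_29\in[\frac12,\frac34]$, so that $R(w)=h(w)+\kappa/2$. Apply Lemma~\ref{lem:subspace} with $\Pi=\Pi_{>wL}$ and $\gamma=\frac12$. Using Lemma~\ref{lem:weight}(a), Eq.~\eqref{eq:counts} and $S\le2\nu^2$, we obtain
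\[
C_T\le d\nu\,2^{L[h(w)-1]}+2^{LR(w)}\,[1+\ln(d\nu)]=2^{LR(w)+o(L)}.
\]
For the lower bound, use all $3^L$ product classes with equal weights. Then $\alpha_P=9^{-|P|}$. Each string of weight $j=\lfloor\log_9S\rfloor$ contributes at least $\frac12$ to $C_T$, and there are $\binom Lj3^j=2^{LR(w)+o(L)}$ of them.

\subsection{Proof of Theorem \ref{thm:law}}

\emph{Upper bounds.} Fix $c\in(0,c_\star)$, and apply Lemma~\ref{lem:subspace} with $\Pi=\Pi_{>(2+c)L/4}$. By Eq.~\eqref{eq:cstar}, $R(\frac{2+c}4)<1+\kappa/2$. Equation~\eqref{eq:counts} then shows that $\xi\to0$. Averaging Lemma~\ref{lem:weight}(b) with $y=cL$ gives
\[
\tau_{\rm E}\le\min\Big(1,\frac{c_{\rm E}+5/\sqrt L}c\Big),\qquad
\tau_{\rm M}\le\min\Big(1,\frac{c_{\rm M}+5/\sqrt L}c\Big).
\]
These estimates hold uniformly over the admissible systems. Insert them in Eq.~\eqref{eq:subspace}, let $L\to\infty$, and then let $c\uparrow c_\star$. This proves both upper bounds, with exponents $\frac12$ and $\frac14$.

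\emph{Lower bound.} We may assume $c_{\rm E},c_{\rm M}>0$. Fix $c\in(c_\star,1)$ and set
\[
b=\lfloor cL/2\rfloor,\qquad
\theta_{\rm E}=\min(1,c_{\rm E}/c),\qquad
\theta_{\rm M}=\min(1,c_{\rm M}/c),\qquad
m=\big\lceil\nu\sqrt{\theta_{\rm E}\theta_{\rm M}}\big\rceil .
\]
By Eq.~\eqref{eq:weight}, $|P|/L\to(2+c)/4$ in probability. Now $R(\frac{2+c}4)>1+\kappa/2$, so Eq.~\eqref{eq:pi} gives $m\pi_P\to0$ in probability. By Eq.~\eqref{eq:union}, there are $m$ classes, each with $b$ Bell pairs, whose union has $(1-o(1))md$ strings.

Give each of these classes the weights $p_i=\theta_{\rm E}/m$ and $p'_i=\theta_{\rm M}/m$. Give the remaining weights $1-\theta_{\rm E}$ and $1-\theta_{\rm M}$ to the computational basis. The resulting system is balanced, with $\ETC_{\rm E}=2b\theta_{\rm E}\le c_{\rm E}L$ and $\ETC_{\rm M}=2b\theta_{\rm M}\le c_{\rm M}L$.

By Eq.~\eqref{eq:stab}, each string in the union has $\alpha_P\ge\theta_{\rm E}\theta_{\rm M}/m^2=(1-o(1))/S$. It therefore contributes at least $\frac12-o(1)$ to the capacity, and
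\[
C_T\ge(1-o(1))\frac{md}2=(1-o(1))\sqrt{\theta_{\rm E}\theta_{\rm M}}\;C_\star .
\]
Letting $c\downarrow c_\star$ proves Eq.~\eqref{eq:law}. The last sentence of the theorem follows from this lower bound and the two upper bounds.

\section{A different measurement in each shot}\label{app:schedule}

Let shot $s$ use a fixed POVM $\{M_k^{(s)}\}$ and return the outcome $k^{(s)}$. We allow any estimate of the form $\sum_sr_s(k^{(s)})$. Then $C[f]$ is the squared norm of the projection of $f$ onto the space of these estimates, so $C_T$ does not depend on the basis of targets.

Using the symmetric weighting familiar from quantum maximal correlation~\cite{Beigi}, define
\[
\mathbf Ef=\rb^{-1/4}\,\E[f\rho]\,\rb^{-1/4},\qquad
\mathbf F_s\bm e_k=\rb^{1/4}M_k^{(s)}\rb^{1/4}\big/\sqrt{q_k^{(s)}} .
\]
Both maps are contractions. Indeed, $\mathbf E^\dagger\mathbf E$ has a symmetric nonnegative kernel whose rows integrate to one, and $\mathbf F_s^\dagger\mathbf F_s$ is a symmetric matrix with nonnegative entries that fixes the positive vector $(\sqrt{q_k^{(s)}})_k$. The inequality $|\Tr X^2|\le\Tr X^\dagger X$ gives
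\[
\|\mathbf E\|_2^2\le\E\Tr[\rb^{-1}\rho^2]\le d,\qquad
\|\mathbf F_s\|_2^2\le\sum_k\frac{\Tr[\rb\,(M_k^{(s)})^2]}{q_k^{(s)}}\le\sum_k\|M_k^{(s)}\|_\infty\le d .
\]

Let $\{O_i\}$ be an orthonormal eigenbasis of $\mathbf E\mathbf E^\dagger$ in $\mathbb H$. Its eigenvalues satisfy $0\le\lambda_i\le1$ and $\sum_i\lambda_i\le d$. Targets in $\ker\mathbf E$ have zero capacity, so it suffices to sum over $f_i=\mathbf E^\dagger O_i/\sqrt{\lambda_i}$ with $\lambda_i>0$.

Let $\bm v_s$ have entries $\sqrt{q_k^{(s)}}\,r_s(k)$. The conditional mean of $r_s$ given $\UI$ is the function $\mathbf E^\dagger\mathbf F_s\bm v_s$. Its expected conditional variance is $\bm v_s^T\mathbf N_s\bm v_s$, where
\[
\mathbf N_s=I-\mathbf F_s^\dagger\mathbf E\mathbf E^\dagger\mathbf F_s
=(I-\mathbf F_s^\dagger\mathbf F_s)+\sum_i(1-\lambda_i)\bm c_{si}\bm c_{si}^T,\qquad
\bm c_{si}=\mathbf F_s^\dagger O_i .
\]
Every term on the right is positive semidefinite, and so is supported within the support of $\mathbf N_s$. Since $\mathbf N_s\le I$, its pseudoinverse $\mathbf N_s^+$ is at least the identity on that support. Put $y_i=(1-\lambda_i)\sum_s\bm c_{si}^T\mathbf N_s^+\bm c_{si}$. Then
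\[
\sum_iy_i=\sum_s\Big(\operatorname{rank}\mathbf N_s-\Tr\big[\mathbf N_s^+(I-\mathbf F_s^\dagger\mathbf F_s)\big]\Big)
\le\sum_s\|\mathbf F_s\|_2^2\le Sd .
\]

Suppose $0<\lambda_i<1$, and write $t=\sum_s\bm c_{si}^T\bm v_s$ and $\eta^2=\sum_s\bm v_s^T\mathbf N_s\bm v_s$. The Cauchy--Schwarz inequality gives $t^2\le\eta^2y_i/(1-\lambda_i)$. The shots are conditionally independent, so the mean squared error in estimating $f_i$ is at least
\[
(1-\sqrt{\lambda_i}\,t)^2+\eta^2\ge\Big(1+\frac{\lambda_iy_i}{1-\lambda_i}\Big)^{-1}.
\]
Consequently
\[
C[f_i]\le\frac{\lambda_iy_i}{1-\lambda_i+\lambda_iy_i}\le\frac{\lambda_i+\lambda_iy_i}{1+\lambda_iy_i}\le\lambda_i+\frac12\sqrt{\lambda_iy_i}.
\]
The final bound also holds when $\lambda_i=1$. Summing over $i$ and applying the Cauchy--Schwarz inequality once more gives $C_T\le d+\frac12\sqrt{d\cdot Sd}$, which is Eq.~\eqref{eq:schedule}.

\end{document}
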